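# The Limits of Zero-Undetected-Error Decoding in Short-Molecule DNA Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamir, Weinberger and Guillén i Fàbregas proved an achievability bound for pools of $M$ molecules of length $\beta\log M$, using an inner code with zero-undetected-error (z.u.e.) decoding. We determine how far this approach can go. For every sequencing channel, one extremal parameter of inner codes gives, up to polylogarithmic factors, the largest number of bits that such a concatenated scheme can store. The same parameter governs all schemes whose overall decoder never makes an undetected error. For memoryless channels with a cycle-free graph and positive capacity, the number of bits is $M^{\gamma+o(1)}$, and we give a single-letter formula for $\gamma$ at every $\beta$. For the noisy ternary typewriter channel, it is $M^{\beta\log 2+o(1)}$ throughout the short-molecule regime. For cycle-free substitution channels with a dominant diagonal, such as the Z-channel, no code with any decoder has an exponent larger than $\gamma$. An example shows that the absence of cycles alone does not imply this. The formula rests on a sharp inequality for z.u.e. codes above capacity.

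**Index Terms.** Concatenated coding, converse bounds, DNA storage, set-pair inequalities, zero-undetected-error decoding.

## I. Introduction

A pool of short DNA molecules contains many copies of each stored string. An inner decoder can therefore discard almost all of its reads and still recover much of the pool. We find the best way to use this freedom when the inner decoder is never allowed to be wrong.

### A. The DNA Storage Channel Model

In the noisy shuffling-sampling model [2], a message is stored as an unordered collection of at most $M$ strings. The strings have length $L=\beta\log M$ over an alphabet of size $q$. The reader draws $N=\xi M$ molecules with replacement and observes each one through a sequencing channel $W$.

### B. The Short-Molecule Regime

If $\beta<1/\log q$, there are fewer than $M$ possible strings. Without sequencing noise, the optimal log-cardinality of a codebook is then asymptotic to $\frac{1-\beta\log q}{2}M^{\beta\log q}\log M$ [3], [4]. We call the power of $M$ in such an expression the *storage exponent*.

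For symmetric memoryless channels, Tamir, Weinberger and Guillén i Fàbregas [1] combined a random outer code with a linear inner code under z.u.e. decoding. They achieved the exponent $\beta R_{\max}(W)$, where $R_{\max}$ is Forney's lower bound [7] on the z.u.e. capacity. Their two examples are the erasure channel with erasure probability $\delta$, where $R_{\max}=(1-\delta)\log q$, and the ternary typewriter channel, where $R_{\max}=\log\frac32$. They gave no converse, and they expected little gain from higher inner rates because the inner decoder would then almost always erase.

### C. Our Contribution

1. For every sequencing channel, we characterize the best concatenated scheme with z.u.e. inner decoding to within a factor $O(\log M)$. Concatenation is also optimal, to within $O(\log^2M)$, among all storage systems that never make an undetected error (Theorem 2).
2. For memoryless channels with a cycle-free graph, we find the exact trade-off between the rate of a z.u.e. code and the exponent of its smallest success probability (Theorem 1). This gives a single-letter formula for the storage exponent of both classes of schemes. We also obtain that exponent for the typewriter channel in the short-molecule regime (Theorem 3). In both examples of [1], the improvement is polynomial in $M$.
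3. For cycle-free substitution channels with a dominant diagonal, the formula is the optimal exponent among *all* codes and decoders, for every $\beta$. For other cycle-free channels this holds in an explicit range of $\beta$ (Theorem 4), and it can fail outside that range (Proposition 1).

### D. Related Works

Gerzon, Shomorony and Weinberger [5] proved, under additional conditions, an achievability bound with the full exponent $\beta\log q$. Its leading coefficient is positive only if
$$
1/\beta>\log q-\tfrac1q\log\det(WW^{\mathsf T}),\tag{1}
$$
and their converse is the noiseless one. Su, Wang and Guruswami [6] gave low-complexity codes for the quaternary symmetric channel and sufficiently short molecules. Neither work restricts undetected errors or determines the exponent when noise reduces it.

Pinsker and Sheverdyaev [8] showed that the z.u.e. capacity of a cycle-free channel equals its Shannon capacity; see [9]–[12] for later work. Our inner codes are the constant-composition codes of [9]–[11], used above capacity. For ordinary decoding, the correct-decoding exponent is due to Arimoto [13] and to Dueck and Körner [14]. The case $\lambda\ge1$ of our inequality (5) is Arimoto's bound. The case $\lambda<1$ is the new one.

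Several classical ideas enter the proofs. The disjoint-events argument follows the set-pair inequalities of Bollobás [16] and Tuza [17]. Our covering lemma uses iterated sampling in the spirit of Clarkson [18], followed by a sample-compression count [19]. The unrestricted converse uses Maurey's empirical method [20]. The rank bound for the typewriter channel comes from [21], [22].

### E. Outline

Section II formulates the problem, and Section III motivates the parameter that controls it. Section IV treats inner codes. Section V gives the coding scheme and the main results, and Section VI concludes. The proofs are in the appendices.

## II. Notation Conventions and Problem Formulation

### A. Notation Conventions

Logarithms are natural. The channel $W$ has finite alphabets $\mathcal X$ and $\mathcal Y$, with $|\mathcal X|=q$. Its memoryless extension is $W^L$ and its capacity is $C(W)$. For an input letter or string $\boldsymbol x$, let $\Gamma(\boldsymbol x)$ be the set of outputs of positive probability. For a set of inputs, $\Gamma$ denotes the union of these sets. Let $\mathcal X(y)=\{x:W(y|x)>0\}$.

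The *channel graph* is the bipartite graph joining $x$ to $y$ when $W(y|x)>0$. We call $W$ *cycle-free* if this graph is a forest.

For a joint probability mass function (PMF) $\mu$ supported on the edges, $I(\mu)$ is its mutual information, and
$$
D(\mu)=\sum_{x,y}\mu(x,y)\log\frac{\mu(y|x)}{W(y|x)} .
$$
Both are continuous in $\mu$. We use the standard estimates of the method of types [23].

### B. Problem Formulation

Fix $\beta,\xi>0$ and $\varepsilon\in(0,1)$. Let $M\to\infty$ with $L=\beta\log M$ and $N=\xi M$, ignoring rounding. Implied constants may depend on these fixed parameters and on the alphabets.

Each of $J$ equiprobable messages $m$ is stored as a nonempty multiset of at most $M$ strings in $\mathcal X^L$. Denote its empirical PMF by $P_m$ and its support by $S_m$. The $N$ reads are independent with law $P_mW^L$.

An *inner code* is a list $\boldsymbol x_1,\dots,\boldsymbol x_T\in\mathcal X^L$. Its z.u.e. decoder outputs $i$ on the set
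$$
\Lambda_i=\Gamma(\boldsymbol x_i)\setminus\bigcup_{j\ne i}\Gamma(\boldsymbol x_j)
$$
and erases outside these sets. The success probability of word $i$ is $p_i=W^L(\Lambda_i|\boldsymbol x_i)$. Deleting other words cannot decrease $p_i$.

We consider the largest value of $\log J$ for which the message is recovered with probability at least $1-\varepsilon$, in three classes of schemes.

- $\Psi(M)$: the code and decoder are unrestricted.
- $\Psi_{\rm con}(M)$: all molecules belong to one inner code, and the outer decoder sees only the outputs of the z.u.e. inner decoder. The outer decoder may err. The scheme of [1] is of this kind.
- $\Psi_{0\text{-u}}(M)$: the code and decoder have any structure, and the decoder may erase, but it outputs a wrong message with probability zero.

Our converses hold for every fixed $\varepsilon$, and our exponents are achieved with vanishing failure probability. They therefore also apply under the vanishing-error criterion of [1].

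## III. Motivation for Inner Rates Above Capacity

Suppose that a pool uses $T$ inner codewords equally often. Word $i$ is then identified about $Np_i/T$ times. To carry a constant amount of information per word, it suffices to have $p_i$ of order $T/M$. In the short-molecule regime, this is exponentially small in $L$. An exponential strong converse for the inner code therefore does not prevent higher rates from being useful.

This suggests the parameter
$$
T^\star=\max\{T:\text{ some inner code of size }T\text{ has }p_i\ge T/M\text{ for all }i\}.\tag{2}
$$
Clearly $1\le T^\star\le M$. Put $\tau=(T^\star+1)/M$. Then
$$
\text{every inner code has at most }T^\star\text{ indices }i\text{ with }p_i\ge\tau.\tag{3}
$$
Indeed, keeping $T^\star+1$ such words would contradict (2).

## IV. Block Codes and Zero-Undetected-Error Decoding Above Capacity

Let $\mathcal G$ be the convex hull of the pairs $(I(\mu),D(\mu))$, which is compact. For $\lambda>0$, define
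$$
\Phi(\lambda)=\max_\mu\{I(\mu)-\lambda D(\mu)\},\qquad
Z(\lambda)=\max_{g:\mathcal Y\to\mathcal X}\sum_{x}W(g^{-1}(x)|x)^\lambda .\tag{4}
$$
For $\lambda>1$, $\Phi(\lambda)$ is the Rényi capacity of order $\lambda/(\lambda-1)$ [15]. Appendix A proves the following.

**Theorem 1.** *Let $W$ be cycle-free.*

*(a) Every inner code of length $L$ satisfies, for every $\lambda>0$,*
$$
\sum_i p_i^\lambda\le e^{L\Phi(\lambda)}.\tag{5}
$$

*(b) For $0<\lambda\le1$, $\Phi(\lambda)=\log Z(\lambda)$.*

*(c) For every $(R,D)\in\mathcal G$, there are inner codes with at least $e^{LR-o(L)}$ words and $\min_ip_i\ge e^{-LD-o(L)}$.*

*Consequently, for every $\theta>0$, the largest rate of a code with $\min_i p_i\ge e^{-L\theta}$ converges to $\inf_{\lambda>0}\{\Phi(\lambda)+\lambda\theta\}$.*

For the erasure channel with $0<\delta<1$,
$$
\Phi(\lambda)=\begin{cases}\log\big(1+(q-1)(1-\delta)^\lambda\big),&\lambda\le1,\\[2pt] \lambda\log\big(\delta+(1-\delta)q^{1/\lambda}\big),&\lambda\ge1.\end{cases}\tag{6}
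$$
For $\lambda<1$, inequality (5) is specific to z.u.e. decoding. Using all $q^L$ strings and guessing the erased letters gives success probabilities $(1-\delta+\delta/q)^L$, which would violate it.

Merging outputs that have the same set $\mathcal X(y)$ leaves every $p_i$ unchanged (cf. [12, Prop. II.1]). After this merging, every binary-input channel is cycle-free.

## V. Coding Scheme and Main Results

Take an inner code attaining (2), and let $n=\lfloor T^\star/2\rfloor$. Arrange $2n$ of its words in pairs $(\boldsymbol x_{j,0},\boldsymbol x_{j,1})$. An outer codeword $\boldsymbol c\in\{0,1\}^n$ is stored as $\lfloor M/n\rfloor$ copies of each string $\boldsymbol x_{j,c_j}$.

Every read that the inner decoder does not erase reveals one bit $c_j$ with certainty. The outer decoder outputs a message if it is the only one consistent with the revealed bits, and erases otherwise. This scheme belongs to both restricted classes.

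**Theorem 2.** *Let the sequencing channel be any channel from $\mathcal X^L$ to a countable set, not necessarily memoryless. Put $a=\frac12\log\frac{2}{1+e^{-2\xi}}$. If $T^\star\ge2$, the scheme above has an outer code with $\log J\ge an$ and erasure probability at most $e^{-an}$. Conversely,*
$$
\Psi_{\rm con}(M)=O(T^\star\log M),\qquad \Psi_{0\text{-u}}(M)=O(T^\star\log^2M).
$$

The proof is in Appendix B. It covers insertions and deletions in particular. To evaluate $T^\star$ for memoryless channels, define
$$
\gamma(\beta,W)=\inf_{\lambda>0}\frac{\lambda+\beta\,\Phi(\lambda)}{1+\lambda}.\tag{7}
$$

**Theorem 3.** *(a) If $W$ is cycle-free and $C(W)>0$, then for every $\beta>0$, both $\Psi_{\rm con}(M)$ and $\Psi_{0\text{-u}}(M)$ equal $M^{\gamma(\beta,W)+o(1)}$.*

*(b) Let $W$ be the typewriter channel on $\mathbb Z_3$, with $W(x+1|x)=\delta$, $W(x|x)=1-\delta$ and $0<\delta<1$. For every $\beta<1/\log3$, both quantities equal $M^{\beta\log2+o(1)}$.*

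The proof is in Appendix C. We now remove all restrictions on the scheme. Say that $W$ has a *dominant diagonal* if $\mathcal Y=\mathcal X$ and $W(y|y)=\max_xW(y|x)>0$ for every $y$.

**Theorem 4.** *Let $W$ be cycle-free with $C(W)>0$. Then*
$$
\Psi(M)=M^{\gamma(\beta,W)+o(1)}
$$
*in each of the following cases.*

*(a) $W$ has a dominant diagonal, and $\beta>0$ is arbitrary.*

*(b) $1/\beta\le2H(\pi)-\Phi(1)$, where $\pi(x)=W(g^{-1}(x)|x)/Z(1)$ for some $g$ attaining $Z(1)$.*

**Proposition 1.** *Consider the cycle-free channel on $\{0,1,2\}$ that keeps $0$ fixed and lowers each nonzero letter by one with probability $3/4$. If $\log3<1/\beta<\frac52\log2$, then*
$$
\liminf_{M\to\infty}\frac{\log\Psi(M)}{\log M}>\gamma(\beta,W).
$$

These are proved in Appendices D and E. We add four comments.

1. **Comparison with [1].** For the erasure channel, $\mathcal G$ contains $(C(W),0)$ and $(\log q,\log\frac1{1-\delta})$. Mixing them in (11) below shows that $\gamma>\beta R_{\max}$ throughout the short-molecule regime. For example, take $q=4$, $\delta=\frac12$ and $\beta\log4=0.9$. The exponent in [1] is $0.45$, while $\gamma=\frac12(1+\beta\log\frac52)\approx0.797$, which is optimal among all codes by Theorem 4(b). For the typewriter channel, the exponent rises from $\beta\log\frac32$ to $\beta\log2$.

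2. **Comparison with [5].** Theorem 4(a) covers the Z-channel and the deamination model, whose only errors are $\mathrm C\to\mathrm T$ and $\mathrm G\to\mathrm A$. For all channels in that case, $\Phi(\lambda)=\log\sum_xW(x|x)^\lambda$ when $\lambda\le1$. Since $\Phi$ is convex, the noiseless exponent $\beta\log q$ is attained if and only if
$$
\frac1\beta\ge\log q+\frac1q\sum_x\log\frac1{W(x|x)} .
$$
A forest has at most one perfect matching, so $\det W=\prod_xW(x|x)$. The exact noise penalty in this threshold is thus half of the one in (1).

3. **Linear inner codes can lose a polynomial factor.** By (6), the erasure channel has $\gamma=\beta\log q$ once $1/\beta\ge\log q+\frac{q-1}q\log\frac1{1-\delta}$. A linear code of size $q^K$ succeeds only if at least $K$ letters survive. For $K=L-o(L)$, this has probability $(1-\delta)^Le^{o(L)}$. By (10) below, linear inner codes therefore need $1/\beta\ge\log q+\log\frac1{1-\delta}$ to reach the same exponent.

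4. **Assumptions.** Channel symmetry and message independence are not used, and the exponents do not depend on the coverage depth $\xi$.

## VI. Summary and Future Work

The parameter $T^\star$ controls both concatenation with z.u.e. inner decoding and storage without undetected errors. We evaluated its exponent for cycle-free channels and, in the short-molecule regime, for the ternary typewriter channel. We also gave conditions under which no other scheme has a larger exponent.

We have not determined the logarithmic factors, the exponent of $T^\star$ for general graphs with cycles, or the unrestricted exponent outside the cases of Theorem 4.

## Appendix A: Proof of Theorem 1

### 1) Achievability

Let $\mu$ be a joint type of length $L$ supported on the edges. It is the only such PMF with its marginals. Indeed, the difference of two such PMFs sums to zero at every vertex. Its support therefore has no leaf, and in a forest it must be empty.

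Draw $T=\lceil\frac14(L+1)^{-q}e^{LI(\mu)}\rceil$ words independently and uniformly from the type class of $\mu_X$. Fix $\boldsymbol y$ of type $\mu_Y$. By the uniqueness just shown, a random word can produce $\boldsymbol y$ only if their joint type is $\mu$. This has probability at most $(L+1)^qe^{-LI(\mu)}$.

Call the set of outputs having joint type $\mu$ with $\boldsymbol x_i$ the *shell* of $\boldsymbol x_i$. By the union bound, the expected fraction of the shell outside $\Lambda_i$ is at most $\frac14$. Hence, in some realization, at least half of the words have at least half of their shell in $\Lambda_i$. Keep these words. The outputs in a shell are equiprobable, so each kept word has
$$
p_i\ge\tfrac12(L+1)^{-q|\mathcal Y|}e^{-LD(\mu)}.
$$

Under Cartesian products of codes, sizes and success probabilities multiply. Every point of $\mathcal G$ is a convex combination of at most three pairs $(I(\mu),D(\mu))$. Splitting the block accordingly and approximating each $\mu$ by types proves (c).

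### 2) The converse for $\lambda>1$

Put $\alpha=\lambda/(\lambda-1)$. With the infimum taken over positive PMFs $Q$,
$$
I(\mu)-\lambda D(\mu)=\inf_Q\Big\{(\lambda-1)H_\mu(Y|X)+\mathbb E_\mu\log\frac{W(Y|X)^\lambda}{Q(Y)}\Big\}.
$$
The expression in braces is concave in $\mu$ and convex in $Q$. The minimax theorem gives $\Phi(\lambda)=\inf_Q\phi(Q)$, where
$$
\phi(Q)=\max_x\,(\lambda-1)\log\sum_yW(y|x)^\alpha Q(y)^{1-\alpha}.
$$
By Hölder's inequality, $p_i^\lambda\le e^{L\phi(Q)}Q^L(\Lambda_i)$. Summing over the disjoint sets $\Lambda_i$ proves (5).

### 3) The converse for $\lambda\le1$

Write $Z=Z(\lambda)$, and let $f_x(F)=W(F|x)^\lambda$ for $F\subseteq\mathcal Y$. We begin with a form of packing-covering duality on trees.

**Lemma 1.** *There are numbers $t_x,s_y\ge0$ with $\sum_xt_x+\sum_ys_y=Z$ such that, writing $s(F)=\sum_{y\in F}s_y$,*
$$
t_x+s(F)\ge f_x(F)\qquad\text{for all }x\text{ and all }F\subseteq\Gamma(x).
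$$

*Proof.* Root each component of the channel graph at an output. Every input $x$ then has a parent $r(x)$ and a set of children $\mathrm{ch}(x)$. Working from the leaves upward, define
$$
\begin{aligned}
t_x&=\max_{F\subseteq \mathrm{ch}(x)}\{f_x(F)-s(F)\},\\
b_x&=\max_{F\subseteq \mathrm{ch}(x)}\{f_x(F\cup\{r(x)\})-s(F)\}-t_x,\\
s_y&=\max_{x:\,r(x)=y}b_x,
\end{aligned}
$$
with $s_y=0$ if $y$ has no children. These numbers are nonnegative. The required inequality follows from the definition of $t_x$ when $r(x)\notin F$, and from $s_{r(x)}\ge b_x$ otherwise. Summing it over the sets $g^{-1}(x)\cap\Gamma(x)$ for an optimal $g$ gives $Z\le\sum t_x+\sum s_y$.

For the reverse inequality, assign outputs to inputs from the roots downward. If an output $y$ has children and was not taken by its parent, give it to a child attaining $s_y$. An input that receives its parent also takes a set of children attaining the maximum in $b_x$. Every other input takes a set attaining $t_x$.

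The resulting sets $F_x$ are disjoint, and $f_x(F_x)=t_x+s(F_x)$. Every unassigned output has $s_y=0$. Hence $\sum t_x+\sum s_y=\sum_xf_x(F_x)\le Z$. ∎

Define a random rectangle $A\times B\subseteq\mathcal X\times\mathcal Y$ as follows. It equals $\{x\}\times\Gamma(x)$ with probability $t_x/Z$, and $\mathcal X(y)\times\{y\}$ with probability $s_y/Z$. Every pair in the rectangle is an edge of the channel graph. For all $x$ and all $F\subseteq\mathcal Y$,
$$
\mathbb P[x\in A,\ B\cap F\neq\emptyset]\ge W(F|x)^\lambda/Z.\tag{8}
$$
Indeed, the right side vanishes if $F$ misses $\Gamma(x)$. Otherwise the left side equals $(t_x+s(F\cap\Gamma(x)))/Z$, and Lemma 1 applies.

Take $L$ independent copies of the rectangle, and put $\mathbf A=\prod_\ell A_\ell$ and $\mathbf B=\prod_\ell B_\ell$.

**Lemma 2.** *For every $\boldsymbol x\in\mathcal X^L$ and $\Lambda\subseteq\mathcal Y^L$,*
$$
\mathbb P[\boldsymbol x\in\mathbf A,\ \mathbf B\cap\Lambda\ne\emptyset]\ge Z^{-L}\,W^L(\Lambda|\boldsymbol x)^\lambda .\tag{9}
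$$

*Proof.* We use induction on $L$, starting from (8). Write $\boldsymbol x=(x_1,\boldsymbol x')$ and
$$
h(y)=W^{L-1}\big(\{\boldsymbol y':(y,\boldsymbol y')\in\Lambda\}\,\big|\,\boldsymbol x'\big)^\lambda .
$$
Condition on the first rectangle, and apply the induction hypothesis to the section of $\Lambda$ at the best $y\in B_1$. The left side of (9) is then at least $Z^{-(L-1)}$ times
$$
\mathbb E\Big[\mathbb 1\{x_1\in A_1\}\max_{y\in B_1}h(y)\Big]
=\int_0^1\mathbb P\big[x_1\in A_1,\ B_1\cap\{h>u\}\ne\emptyset\big]\,du .
$$
Let $\|\cdot\|$ be the norm of order $1/\lambda\ge1$ with respect to $W(\cdot|x_1)$. By (8) and Minkowski's inequality, the integral is at least
$$
\frac1Z\int_0^1\|\mathbb 1\{h>u\}\|\,du\ \ge\ \frac{\|h\|}Z=\frac{W^L(\Lambda|\boldsymbol x)^\lambda}{Z}.\qquad∎
$$

The events $\{\boldsymbol x_i\in\mathbf A,\ \mathbf B\cap\Lambda_i\neq\emptyset\}$ are pairwise disjoint. To see this, note that $\boldsymbol x_j\in\mathbf A$ implies $\mathbf B\subseteq\Gamma(\boldsymbol x_j)$, so $\mathbf B$ misses $\Lambda_i$ for every $i\ne j$. Summing (9) gives $\sum_ip_i^\lambda\le Z^L$.

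Applying this bound to the codes of part (c) shows that $\Phi(\lambda)\le\log Z$. For the reverse inequality, let $g$ attain $Z$ and put $w_x=W(g^{-1}(x)|x)$. Choose $\mu$ with $\mu_X(x)=w_x^\lambda/Z$, and with $\mu(\cdot|x)$ equal to $W(\cdot|x)$ conditioned on $g^{-1}(x)$. Then $I(\mu)=H(\mu_X)$ and $D(\mu)=-\sum_x\mu_X(x)\log w_x$, so $I(\mu)-\lambda D(\mu)=\log Z$. This proves (b) and completes (a).

### 4) The optimal rate

Part (a) bounds the rate by $\inf_\lambda\{\Phi(\lambda)+\lambda\theta\}$. By the minimax theorem, this equals $\max\{R:(R,D)\in\mathcal G,\ D\le\theta\}$. This function of $\theta$ is concave, and hence continuous for $\theta>0$. Applying (c) at $\theta'<\theta$ and letting $\theta'\uparrow\theta$ finishes the proof. ∎

## Appendix B: Proof of Theorem 2

In this appendix, $W^L$ denotes the arbitrary sequencing channel. Put $\eta=(1-\varepsilon)/2$.

### 1) Achievability

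Draw $J=\lceil e^{an}\rceil$ outer codewords independently and uniformly from $\{0,1\}^n$. A read reveals a given position with probability at least $T^\star/(nM)\ge2/M$, and these events are disjoint for different positions.

A competitor at Hamming distance $d$ therefore stays consistent with probability at most $(1-2d/M)^N\le e^{-2\xi d}$. Averaging over the competitor gives $\big(\frac{1+e^{-2\xi}}2\big)^n=e^{-2an}$. The mean erasure probability is at most $(J-1)e^{-2an}\le e^{-an}$.

### 2) The converse for concatenated schemes

Fix the inner code and any threshold $u>0$. Call word $i$ *heavy* if $p_i\ge u$, and let $h$ be the number of heavy words. Given the message, the inner decoder's outputs are i.i.d. An optimal outer decoder may thus be taken to depend only on their count vector.

The expected number of reads decoded to words that are not heavy is at most $Nu$. This number exceeds $Nu/\eta$ with probability at most $\eta$. Otherwise, the count vector lies in a set $\mathcal V$ that does not depend on the message, with
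$$
|\mathcal V|\le(N+1)^h(q^L+1)^{Nu/\eta}.
$$
The probability of correct decoding is at most $\eta+|\mathcal V|/J$, and it must be at least $2\eta$. Hence
$$
\log J=O\big((1+h+Mu)\log M\big).\tag{10}
$$
Taking $u=\tau$ and using (3) gives $\log J=O(T^\star\log M)$.

### 3) The converse for schemes without undetected errors

We first show that a small part of any pool can explain almost all of its reads.

**Lemma 3.** *For every PMF $P$ on $\mathcal X^L$, there is a subset $\mathcal K$ of its support with*
$$
|\mathcal K|\le2T^\star\lceil\log_2M\rceil,\qquad (PW^L)\big(\Gamma(\mathcal K)^{\rm c}\big)\le3\tau .
$$

*Proof.* Start from $\mathcal K=\emptyset$. Given the current set, let $U=\Gamma(\mathcal K)^{\rm c}$ and $u=(PW^L)(U)$. Stop if $u=0$. Otherwise, put $k=2T^\star$ and draw $\boldsymbol X_0,\dots,\boldsymbol X_k$ independently from
$$
P'(\boldsymbol x)=P(\boldsymbol x)W^L(U|\boldsymbol x)/u .
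$$
Add $\boldsymbol X_1,\dots,\boldsymbol X_k$ to $\mathcal K$. Let $U'$ be the new uncovered set, and let $u'=(PW^L)(U')$. Since $\boldsymbol X_0$ is independent of $U'$,
$$
\mathbb E[u']=u\,\mathbb E\left[\frac{W^L(U'|\boldsymbol X_0)}{W^L(U|\boldsymbol X_0)}\right].
$$

Regard $\boldsymbol X_0,\dots,\boldsymbol X_k$ as an inner code. The numerator above is at most $p_0$, and the ratio is at most one. The ratio is therefore at most
$$
\mathbb 1\{p_0\ge\tau\}+\frac{\tau}{W^L(U|\boldsymbol X_0)} .
$$
By (3) and exchangeability, $\mathbb P[p_0\ge\tau]\le T^\star/(k+1)\le\frac12$. By the definition of $P'$, $\mathbb E[1/W^L(U|\boldsymbol X_0)]\le1/u$. Hence some realization has $u'\le u/2+\tau$.

After $t$ rounds, the uncovered probability is at most $2^{-t}+2\tau$. Take $t=\lceil\log_2M\rceil$. ∎

Now consider a scheme without undetected errors. At least $\eta J$ messages are decoded with conditional probability greater than $\eta$. Fix such a message $m$, and let $\mathcal K_m\subseteq S_m$ be the set that Lemma 3 gives for $P_m$.

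The number of reads outside $\Gamma(\mathcal K_m)$ exceeds $3N\tau/\eta$ with probability at most $\eta$. Some sequence of reads therefore has positive probability under $m$, is decoded as $m$, and has at most $3N\tau/\eta$ such reads. For each of these reads, add to $\mathcal K_m$ a string of $S_m$ that can produce it. The enlarged set $\mathcal K_m'\subseteq S_m$ can produce every read in the sequence.

If $\mathcal K'_m\subseteq S_{m'}$ for some $m'\ne m$, the same sequence has positive probability under $m'$. This would cause an undetected error. The sets $\mathcal K'_m$ are thus distinct, and
$$
\eta J\le(q^L+1)^{2T^\star\lceil\log_2M\rceil+3N\tau/\eta}.
$$
Since $N\tau=\xi(T^\star+1)$, we obtain $\log J=O(T^\star\log^2M)$. ∎

## Appendix C: Proof of Theorem 3

By Theorem 2, it suffices to find the exponent of $T^\star$ and check that it is positive.

*(a)* Applying (5) to a code attaining (2) gives $T^\star(T^\star/M)^\lambda\le M^{\beta\Phi(\lambda)}$ for all $\lambda>0$. Hence $T^\star\le M^\gamma$.

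For the lower bound, substitute $s=\lambda/(1+\lambda)$ in (7). The minimax theorem gives
$$
\gamma=\inf_{0<s<1}\ \max_{(R,D)\in\mathcal G}\{(1-s)\beta R+s(1-\beta D)\}=\max_{(R,D)\in\mathcal G}\min\{\beta R,\,1-\beta D\}.\tag{11}
$$
In particular, $\gamma\ge\min\{\beta C(W),1\}>0$. For a maximizing pair, Theorem 1(c) gives at least $M^{\beta R-o(1)}$ words with $Mp_i\ge M^{1-\beta D-o(1)}$. A subcode of size $M^{\gamma-o(1)}$ satisfies the condition in (2).

*(b)* Restricting the inputs to $\{0,1\}$ gives a cycle-free channel. For this channel, the two assignments of output $1$ give the values $(w_0,w_1)=(1,\delta)$ and $(1-\delta,1)$. Choose the assignment in which the smaller entry is at least $\frac12$. Let $\mu$ have uniform input and condition each row on its assigned outputs. Then $I(\mu)=\log2$ and $D(\mu)\le\frac12\log2$.

Since $1/\beta>\log3>\frac32\log2$, the minimum in (11) for this pair is $\beta\log2$. Hence $T^\star\ge M^{\beta\log2-o(1)}$.

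For the upper bound, consider the matrix $(y-x+1)_{x,y}$ over $\mathbb F_3$. It has rank two, and its nonzero entries are exactly the edges of the channel graph. Take a code with all $p_i>0$, and choose one output from each $\Lambda_i$. The codewords and these outputs index a nonsingular diagonal submatrix of the $L$-th Kronecker power. Thus $T^\star\le2^L=M^{\beta\log2}$. ∎

## Appendix D: Proof of Theorem 4

Achievability follows from Theorem 3. For the converse, define
$$
\bar\Phi(\lambda)=\begin{cases}\log\sum_y\max_xW(y|x)^\lambda,&0<\lambda<1,\\ \Phi(\lambda),&\lambda\ge1.\end{cases}
$$

**Lemma 4.** *For every memoryless channel and every fixed $\lambda>0$,*
$$
\Psi(M)\le L^{O(1)}\,M^{(\lambda+\beta\bar\Phi(\lambda))/(1+\lambda)} .
$$

*Proof.* Let $T=\lceil M^{(\lambda+\beta\bar\Phi(\lambda))/(1+\lambda)}\rceil$. Let $V(z|\boldsymbol x)$ be a channel, chosen below, whose finite output $z$ determines the read. Put $v_z=\max_{\boldsymbol x}V(z|\boldsymbol x)$, and discard outputs with $v_z=0$. Let $Q_m=P_mV$.

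Give the decoder a Poisson number of reads with mean $2N$. There are fewer than $N$ with probability $o(1)$. Given $m$, the counts $n_z$ are independent Poisson variables with means $2NQ_m(z)$, and they form a sufficient statistic. Fano's inequality gives
$$
(1-\varepsilon-o(1))\log J\le I(m;(n_z)_z)+\log2 .
$$

Given $m$, draw $\hat{\boldsymbol X}=(\hat{\boldsymbol X}_1,\dots,\hat{\boldsymbol X}_T)$ i.i.d. from $P_m$, independently of the reads. Conditional independence of the counts gives
$$
I(m;(n_z)_z)\le TL\log q+\sum_zI_z,\qquad I_z=I(m;n_z|\hat{\boldsymbol X}).
$$
It remains to show that $\sum_zI_z\le L^{O(1)}T$. We use two bounds on $I_z$.

First, comparison with a geometric distribution gives, for every $b>0$,
$$
I_z\le H(n_z)\le\log(1+1/b)+\mathbb E[n_z]\log(1+b).\tag{12}
$$

Second, put $V_t=V(z|\hat{\boldsymbol X}_t)$ and $\hat Q=(v_z+V_1+\dots+V_T)/T$. Comparison with a Poisson distribution of mean $2N\hat Q$ gives
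$$
I_z\le2N\,\mathbb E\Big[Q_m(z)\log\frac{Q_m(z)}{\hat Q}+\hat Q-Q_m(z)\Big].
$$
Given $m$, let $V_0$ be a further independent copy of $V_1$. Since $V_0\le v_z$, exchangeability gives
$$
\mathbb E\Big[\frac{Q_m(z)}{\hat Q}\,\Big|\,m\Big]\le T\,\mathbb E\Big[\frac{V_0}{V_0+\dots+V_T}\,\Big|\,m\Big]\le1,
$$
where $0/0=0$. By Jensen's inequality, the logarithmic term has nonpositive mean. Also $\mathbb E[\hat Q-Q_m(z)]=v_z/T$. Therefore
$$
I_z\le2Nv_z/T.\tag{13}
$$

*Case $\lambda<1$.* Take $V=W^L$. By (13), and by (12) with $b=1/(2N)$,
$$
\sum_zI_z\le O(L)\sum_z\min\{1,Mv_z/T\}\le O(L)\,(M/T)^\lambda e^{L\bar\Phi(\lambda)}=O(LT).
$$

*Case $\lambda\ge1$.* Let $z=(\boldsymbol y,\mu)$, where $\mu$ is the joint type of the sampled molecule and its read. For each $\mu$ supported on the edges, the method of types gives
$$
\sum_{\boldsymbol y}\mathbb E[n_{(\boldsymbol y,\mu)}]\le2Ne^{-LD(\mu)},\qquad \sum_{\boldsymbol y}v_{(\boldsymbol y,\mu)}\le e^{L(I(\mu)-D(\mu))}.
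$$
By (13), and by (12) with $b=|\mathcal Y|^L$,
$$
\begin{aligned}
\sum_{\boldsymbol y}I_{(\boldsymbol y,\mu)}&\le1+O(L)\,Me^{-LD(\mu)}\min\{1,e^{LI(\mu)}/T\}\\
&\le1+O(L)\,M\big(e^{L\Phi(\lambda)}/T\big)^{1/\lambda}=O(LT).
\end{aligned}
$$
The second step uses $\min\{1,u\}\le u^{1/\lambda}$. There are $L^{O(1)}$ joint types, which completes the proof. ∎

In case (a), taking $g$ to be the identity shows that $\bar\Phi(\lambda)\le\log Z(\lambda)=\Phi(\lambda)$ for $\lambda<1$. Lemma 4 then gives $\Psi(M)\le M^{\gamma+o(1)}$.

In case (b), it suffices to show that the infimum in (7) may be restricted to $\lambda\ge1$. The PMF $\mu$ constructed in Appendix A for $\lambda=1$ has $I(\mu)=H(\pi)$ and $D(\mu)=H(\pi)-\Phi(1)$. The hypothesis says that $\beta I(\mu)\ge1-\beta D(\mu)$. Hence, for $\lambda<1$,
$$
\frac{\lambda+\beta\Phi(\lambda)}{1+\lambda}\ge\frac{\beta I(\mu)+\lambda(1-\beta D(\mu))}{1+\lambda}\ge\frac{\beta I(\mu)+1-\beta D(\mu)}2=\frac{1+\beta\Phi(1)}2 .
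$$
The last expression is the value at $\lambda=1$. ∎

## Appendix E: Proof of Proposition 1

Checking the four assignments of outputs $0$ and $1$ to adjacent inputs gives $Z(\frac12)=2$. Hence
$$
\gamma\le(1+2\beta\log2)/3 .\tag{14}
$$
We exceed this value by replacing the inner decoder with an unbiased estimator.

Call $(R,D)$ *estimable* if there are sets $\mathcal B\subseteq\mathcal X^L$ of size at least $e^{LR-o(L)}$ and maps $G:\mathcal Y^L\to\mathbb R^{\mathcal B}$ such that, for all $\boldsymbol x,\boldsymbol x'\in\mathcal B$,
$$
\mathbb E[G_{\boldsymbol x}(\boldsymbol Y)\mid\boldsymbol x']=\mathbb 1\{\boldsymbol x=\boldsymbol x'\},\qquad \mathbb E[\|G(\boldsymbol Y)\|_2^2\mid\boldsymbol x']\le e^{LD+o(L)}.
$$
Taking Cartesian products of the sets and tensor products of the maps shows that the estimable pairs form a convex set. Divisibility conditions on $L$ are met by padding with fixed letters.

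*An estimable pair with $R+D=1/\beta$ and $R,D>0$ gives $\Psi(M)\ge M^{\beta R-o(1)}$.* Fix $0<\kappa<R$ and let $n=\lfloor e^{L(R-\kappa)}\rfloor$. Use the encoder of Section V on $2n$ words of $\mathcal B$. By the Gilbert–Varshamov bound, there is an outer code of size at least $e^{n/8}$ and distance at least $n/4$. Distinct messages then satisfy $\|P_m-P_{m'}\|_2^2\ge1/(2n)$.

The average of $G$ over the reads has mean $P_m$ and mean squared error at most $e^{LD+o(L)}/N$. By Markov's inequality, nearest-neighbor decoding fails with probability at most $8ne^{LD+o(L)}/N\to0$. Letting $\kappa\downarrow0$ proves the claim.

*A first estimable pair.* Let $\mathcal B$ consist of the words of composition $(\frac12,\frac14,\frac14)$. Any error lowers the sum of the letters. A read therefore lies in $\mathcal B$ only if it has no error, which has probability $2^{-L}$. The map $G_{\boldsymbol x}(\boldsymbol y)=2^L\mathbb 1\{\boldsymbol y=\boldsymbol x\}$ shows that $(R_1,D_1)=(\frac32\log2,\log2)$ is estimable. Here
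$$
R_1+D_1=\tfrac52\log2,\qquad2R_1-D_1=2\log2 .
$$

*A second estimable pair.* Let $L=32k$. Let $\mathcal B$ consist of the words with exactly $16k$ zeros whose nonzero letters, read in order, form $k$ blocks of length $16$ with exactly one $1$ in each. Thus $|\mathcal B|=\binom{L}{L/2}16^k$. For a word $\boldsymbol x$ with zero set $S$ and ones at positions $j_1,\dots,j_k$, put
$$
G_{\boldsymbol x}(\boldsymbol y)=4^k\,\mathbb 1\{\boldsymbol y\text{ has zero set }S\}\prod_{b=1}^k\big(1-4\cdot\mathbb 1\{y_{j_b}=2\}\big).
$$

Under input $\boldsymbol x'\in\mathcal B$, the read can have zero set $S$ only if $\boldsymbol x'$ does. In that case it has zero set $S$ exactly when all $k$ ones survive, which has probability $4^{-k}$. Given this event, the $k$ factors are independent. A factor equals $1$ if $x'_{j_b}=1$. If $x'_{j_b}=2$, it has mean $0$ and second moment $3$.

Hence $G$ is unbiased, and $\mathbb E\|G\|_2^2=4^k(1+15\cdot3)^k=184^k$. The pair
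$$
(R_0,D_0)=\big(\log2+\tfrac1{32}\log16,\ \tfrac1{32}\log184\big)
$$
is therefore estimable. It satisfies
$$
R_0+D_0<0.95<\log3,\qquad2R_0-D_0=2\log2+\tfrac1{32}\log\tfrac{256}{184}>2\log2 .
$$

For $\log3<1/\beta<\frac52\log2$, some mixture $(R,D)$ of the two pairs has $R+D=1/\beta$ and gives positive weight to $(R_0,D_0)$. It satisfies $2R-D>2\log2$. Adding the two relations gives $\beta R>(1+2\beta\log2)/3$, and (14) completes the proof. ∎

## References

[1] R. Tamir, N. Weinberger, and A. Guillén i Fàbregas, "Concatenated codes for short-molecule DNA storage with sequencing channels of positive zero-undetected-error capacity," arXiv:2602.12800, 2026.

[2] I. Shomorony and R. Heckel, "Information-theoretic foundations of DNA data storage," *Found. Trends Commun. Inf. Theory*, 2022.

[3] Y. Gerzon, I. Shomorony, and N. Weinberger, "Capacity of frequency-based channels: Encoding information in molecular concentrations," *IEEE Trans. Inf. Theory*, 2025.

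[4] R. Tamir, N. Weinberger, and A. Guillén i Fàbregas, "DNA storage in the short molecule regime," arXiv:2511.14284, 2025.

[5] Y. Gerzon, I. Shomorony, and N. Weinberger, "On the capacity of noisy frequency-based channels," arXiv:2601.10329, 2026.

[6] B.-Y. Su, H.-P. Wang, and V. Guruswami, "Frequency coding over noisy sampling," arXiv:2608.00539, 2026.

[7] G. D. Forney, Jr., "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inf. Theory*, 1968.

[8] M. S. Pinsker and A. Yu. Sheverdyaev, "Transmission capacity with zero error and erasure," *Probl. Peredachi Inf.*, 1970.

[9] I. Csiszár and P. Narayan, "Channel capacity for a given decoding metric," *IEEE Trans. Inf. Theory*, 1995.

[10] İ. E. Telatar, *Multi-Access Communications with Decision Feedback Decoding*, Ph.D. thesis, MIT, 1992.

[11] R. Ahlswede, N. Cai, and Z. Zhang, "Erasure, list, and detection zero-error capacities for low noise and a relation to identification," *IEEE Trans. Inf. Theory*, 1996.

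[12] C. Bunte, A. Lapidoth, and A. Samorodnitsky, "The zero-undetected-error capacity approaches the Sperner capacity," *IEEE Trans. Inf. Theory*, 2014.

[13] S. Arimoto, "On the converse to the coding theorem for discrete memoryless channels," *IEEE Trans. Inf. Theory*, 1973.

[14] G. Dueck and J. Körner, "Reliability function of a discrete memoryless channel at rates above capacity," *IEEE Trans. Inf. Theory*, 1979.

[15] I. Csiszár, "Generalized cutoff rates and Rényi's information measures," *IEEE Trans. Inf. Theory*, 1995.

[16] B. Bollobás, "On generalized graphs," *Acta Math. Acad. Sci. Hungar.*, 1965.

[17] Z. Tuza, "Inequalities for two set systems with prescribed intersections," *Graphs Combin.*, 1987.

[18] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, 1995.

[19] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," manuscript, 1986.

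[20] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[21] A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li, and L. A. Shepp, "The Sperner capacity of linear and nonlinear codes for the cyclic triangle," *J. Algebraic Combin.*, 1993.

[22] A. Blokhuis, "On the Sperner capacity of the cyclic triangle," *J. Algebraic Combin.*, 1993.

[23] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.
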